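\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amssymb,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cim}{\mathrm{CIM}}
\newcommand{\cg}{\mathcal G}
\newcommand{\ch}{\mathcal H}
\newcommand{\bc}{\mathbf c}
\newcommand{\bx}{\mathbf x}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\rank}{rank}

\title[Small relaxations of characteristic imset polytopes]{A Nearly Exponential Gap for Small Linear Relaxations of Characteristic Imset Polytopes with In-Degree Bound at Least Two}
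\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The polytope $\cim_{n,k}$ encodes the Markov equivalence classes of directed acyclic graphs with $n$ nodes and in-degree at most $k$. We determine, up to a polylogarithmic factor in the exponent, how well polynomial-size linear programs can approximate its clique facets. For $k\ge2$, every relaxation with $s\ge n$ inequalities, auxiliary variables allowed, underestimates the optimal negative log-likelihood of some data set by a factor of at least $2^{\lfloor n/(\log s)^c\rfloor}/n$. Here $c$ is an absolute constant and the relaxation is fixed before the data are seen. For fixed $k$, a factor of $n2^n$ is attainable in polynomial size, and all clique facets can be implied exactly in size $2^{O(n\log\log n/\log n)}$.
\end{abstract}

\maketitle

\section{Introduction}

\noindent Score-based causal discovery searches for the directed acyclic graph (DAG) that best explains a data set. The usual scores are affine functions of the \emph{characteristic imset} of the graph \cite{SHL}, so the search is a linear program over the convex hull of these vectors. Coons, Hollering and Chakrabarty Paul \cite{CHP} study the face $\cim_{n,k}$ spanned by the DAGs of in-degree at most $k$, whose dimension is polynomial in $n$ when $k$ is fixed. They identify $\cim_{n,1}$ with the forest polytope and construct several exponentially large families of facets of $\cim_{n,2}$.

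A long list of facets need not lead to a large linear program. With auxiliary variables, the forest polytope has a description of size $O(n^3)$ \cite{Martin}. Three of the families in \cite{CHP}, including the path inequalities, also follow from a system of that size (Remark~\ref{rem:easy}). One may therefore hope for a small linear program that captures the other families approximately. In this paper we show that this fails, almost as badly as it can, for the \emph{clique inequalities}
\begin{equation}\label{eq:clique}
\sum_{\{i,j\}\subseteq C}x_{ij}-\sum_{\{i,j,l\}\subseteq C}x_{ijl}\le |C|-1
\end{equation}
of \cite[Theorem 6.3]{CHP}. These are the imset form of the cluster constraints of \cite{JSGM}; see \cite{CHS}.

With right-hand side $|C|$, inequality \eqref{eq:clique} follows without using acyclicity. Let $\eps(n,s)$ be the supremum of the numbers $\eps$ such that some relaxation of $\cim_{n,2}$ with $s$ inequalities implies \eqref{eq:clique}, for every $C$, with right-hand side $|C|-\eps$. We prove that, for large $n$ and $s\ge n^5$,
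\begin{equation}\label{eq:summary}
2^{-O(n\log n/\log s)}\;\le\;\eps(n,s)\;\le\;n\,2^{-\lfloor n/(\log s)^c\rfloor},
\end{equation}
where $c$ is a large absolute constant. The second inequality is our main result, and it holds for every in-degree bound $k\ge2$. It implies that a polynomial-size relaxation, fixed in advance, underestimates the optimal negative log-likelihood by a factor $2^{n/(\log n)^{O(1)}}$ on some data set with just two observations. For $k=1$ the best possible factor is $1$. Throughout, we minimize a nonnegative cost. Maximizing a nonnegative score is a different approximation problem, for which a factor $k$ is known \cite{Ziegler}.

Separating the cluster constraints is NP-hard \cite{CJKB}, but this does not limit such coarse approximations. The closest earlier result is due to G\"o\"os et al.\ \cite{GHJ}. They show that Sherali--Adams proofs of degree $n^{o(1)}$ that every DAG has a sink need coefficients of size $\exp(n^{\Omega(1)})$. Their theorem concerns one hierarchy, while ours concerns all linear programs and has exponent $1-o(1)$. Lower bounds for general approximate formulations are obtained from nonnegative rank \cite{Yannakakis,BFPS,KMR}. The nonnegative rank of a matrix after a very small shift was studied by Hrube\v s \cite{Hrubes}, and is related to the monotone linear programs of \cite{OP}; see \cite{Part,Sheshadri} for recent work in these directions.

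A trade-off that treats size and accuracy alike cannot give \eqref{eq:summary}. Indeed, Theorem~\ref{thm:upper} provides relaxations for which $s$ and $1/\eps$ are both $2^{O(\sqrt{n\log n})}$. We must therefore work at an accuracy much finer than the additive errors in the rectangle estimates of \cite{KMR}. We do this by applying such estimates to one short stretch of a long DAG at a time, with every error measured relative to the entries of a suitable matrix on that stretch.

Several ingredients come from elsewhere. Our layered DAG is an in-degree two version of the sink-of-DAG problem, and the plan of gaining a constant factor in each of many stages is from \cite{GHJ}. The treatment of rectangles follows \cite{GLMWZ,KMR}. Deleting exceptional rows and columns, and then using the spread lemma, follows \cite{GGKS,LMMPZ}. Our rank estimate is a quantitative form of Razborov's rank method \cite{Razborov}, as applied to pattern matrices \cite{Sherstov} by Pitassi and Robere \cite{PR}.

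Section~\ref{sec:prelim} fixes notation and collects tools. In Section~\ref{sec:relax} we construct small relaxations and state the lower bound. Section~\ref{sec:measure} builds a signed measure on the subsets of a layered DAG, and Section~\ref{sec:matrices} turns it into two estimates for matrices. The lower bound is proved in Section~\ref{sec:lower}, and we close with some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Characteristic Imsets and Clique Inequalities}
\noindent Let $\mathfrak G_{n,k}$ be the set of DAGs on $[n]$ with in-degree at most $k$. For $S\subseteq[n]$ with $2\le|S|\le k+1$, put $\bc_\cg(S)=1$ if $S\setminus\{v\}\subseteq\pa_\cg(v)$ for some $v\in S$, and $\bc_\cg(S)=0$ otherwise. The polytope $\cim_{n,k}$ is the convex hull of the vectors $\bc_\cg$ with $\cg\in\mathfrak G_{n,k}$. For nonempty $C\subseteq[n]$ define
\[
\sigma_C(\bx)=|C|-\sum_{S\subseteq C,\ 2\le|S|\le k+1}(-1)^{|S|}x_S .
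\]
When $\bc_\cg(S)=1$, the node $v$ above is unique. Grouping the sets $S$ by this node gives
\begin{equation}\label{eq:sources}
\sigma_C(\bc_\cg)=\#\{v\in C:\pa_\cg(v)\cap C=\emptyset\},
\end{equation}
the number of sources of $\cg[C]$. Thus $\sigma_C\ge1$ is valid on $\cim_{n,k}$ and is attained. For $k=2$ it is \eqref{eq:clique}.

\subsection{Conjunctions and Spread Sets}
\noindent Logarithms have base $2$. A \emph{conjunction} on a cube $\{0,1\}^V$ is a product of literals $z_v$ and $1-z_v$ in distinct variables, and its \emph{width} is the number of literals. The conjunction stating that $z$ extends a partial assignment $\zeta$ is denoted $f_\zeta$. We write $\chi_S(z)=\prod_{v\in S}(-1)^{z_v}$, and $\nu(f)=\sum_z\nu(z)f(z)$ for a signed measure $\nu$. The density of a set $A$ in its ambient product space is $\mu(A)$. We use the hypercontractive inequality \cite[Theorem 9.21]{ODonnell}: a function $p$ of degree at most $i$ on a uniform cube satisfies $\|p\|_r\le(r-1)^{i/2}\|p\|_2$ for $r\ge2$.

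\begin{definition}
A nonempty set $A\subseteq[b]^V$ is \emph{spread} with \emph{core} $(I,\alpha)$ if $x_I=\alpha$ for all $x\in A$ and, for every $S\subseteq V\setminus I$, each value of $x_S$ occurs for at most a $b^{-|S|/2}$ fraction of $A$. Note that then $b^{|I|}\le1/\mu(A)$.
\end{definition}

The next two lemmas are standard in lifting arguments \cite{GLMWZ,LMMPZ}.

\begin{lemma}\label{lem:decompose}
Let $0<\delta\le1$. Every subset of $[b]^V$ is a disjoint union of spread sets of density at least $\delta^2$ and a remainder of density less than $\delta$.
\end{lemma}

\begin{proof}
Suppose $\mu(A)\ge\delta$. Choose a maximal $I$ such that, for some $\alpha$, the set $A'=\{x\in A:x_I=\alpha\}$ has at least $b^{-|I|/2}|A|$ elements. By maximality $A'$ is spread. From $\delta b^{-|I|/2}\le\mu(A')\le b^{-|I|}$ we get $b^{-|I|/2}\ge\delta$, so $\mu(A')\ge\delta^2$. Remove $A'$ and repeat.
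\end{proof}

\begin{lemma}\label{lem:spread}
There is an absolute constant $K_0$ with the following property. Let $n\ge2$ and $\lambda\ge1$ be integers and let $R\ge K_0\lambda\log n$. Consider a random conjunction on a cube of dimension at most $n$ which, for each set $S$ of variables, involves all of $S$ with probability at most $R^{-|S|}$. Then all but a $2^{-\lambda}$ fraction of the cube satisfies some conjunction in its support.
\end{lemma}

\begin{proof}
Replacing the literal $1-z_v$ by $z_v$ in all the conjunctions cannot increase the number of points that satisfy one of them, as one sees by fixing the other variables. So we may assume that all literals are positive. By \cite[Theorem 1.1]{FKNP}, there is an absolute constant $K$ such that, under the hypothesis on the sets $S$, a random set containing each variable independently with probability $p=K(\log n)/R$ contains the variables of some conjunction in the support with probability at least $1/2$. Take $K_0=2K$. The union of $\lambda$ independent such sets contains each variable independently with probability at most $1/2$, and it fails with probability at most $2^{-\lambda}$.
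\end{proof}

\section{Small Relaxations of Degree-Bounded CIM Polytopes}\label{sec:relax}

\noindent In this section we introduce two measures of the quality of a relaxation, compare them, and show what small relaxations can achieve.

\begin{definition}
A \emph{relaxation of size $s$} of $\cim_{n,k}$ is a set $Q\supseteq\cim_{n,k}$ that is an affine image of a polyhedron defined by at most $s$ inequalities and any number of equations, with real coefficients. Its \emph{strength} is
\[
\eps(Q)=\min_{C\ne\emptyset}\ \inf_{\bx\in Q}\sigma_C(\bx)\le1 .
\]
A \emph{cost function} is an affine function $\ell$ such that $\ell(\bc_\cg)=\sum_v\ell_v(\pa_\cg(v))$ on $\mathfrak G_{n,k}$, for some numbers $\ell_v(P)\ge0$. The \emph{gap} of $Q$ is the least $\gamma\ge1$ such that $\gamma\inf_Q\ell\ge\min_{\cim_{n,k}}\ell$ for all cost functions $\ell$. It is infinite if there is no such $\gamma$.
\end{definition}

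\begin{example}\label{ex:data}
For discrete data, the negative of the maximized log-likelihood of $\cg$, per observation, is $\sum_vH(X_v\mid X_{\pa(v)})$, where $H$ is the empirical entropy. This is a cost function. Suppose that the data consist of two observations, the zero vector and the indicator vector of $C$. The term of $v$ is $1$ if $v$ is a source of $\cg[C]$, and $0$ otherwise. By \eqref{eq:sources}, the cost function is $\sigma_C$, and the optimal cost is one bit.
\end{example}

The simplest relaxation ignores acyclicity. Take variables $\eta_{v,P}\ge0$ for $P\subseteq[n]\setminus\{v\}$ with $|P|\le k$, require $\sum_P\eta_{v,P}=1$ for each $v$, and put
\[
x_S(\eta)=\sum_{v\in S}\ \sum_{P\supseteq S\setminus\{v\}}\eta_{v,P}.
\]
The image $Q_0$ is a relaxation of size $n^{k+1}$. If $\ell$ is affine and $\ell(\bc_\cg)=\sum_v\ell_v(\pa_\cg(v))$, then
\begin{equation}\label{eq:local}
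\ell(\bx(\eta))=\sum_{v,P}\eta_{v,P}\,\ell_v(P).
\end{equation}
Indeed, both sides are affine in $\eta$. They agree on the DAGs with at most one nonempty parent set, and these affinely span the feasible set.

\begin{remark}\label{rem:easy}
The inequalities in Theorem 4.6, Proposition 6.5 and Theorem 6.7 of \cite{CHP} are obtained there by bounding the contribution of each node separately. By \eqref{eq:local}, all of them hold on $Q_0$.
\end{remark}

Within $Q_0$, the clique inequalities determine the gap up to a factor $n$.

\begin{proposition}\label{prop:gap}
A relaxation $Q$ with $\eps(Q)\le0$ has infinite gap. If $\eps(Q)>0$, the gap is at least $1/\eps(Q)$, and it is at most $n/\eps(Q)$ when $Q\subseteq Q_0$.
\end{proposition}

\begin{proof}
The lower bounds follow by taking $\ell=\sigma_C$. Now let $Q\subseteq Q_0$, and let $\ell$ be a cost function with minimum $\omega$ on $\cim_{n,k}$. Since $\ell\ge0$ on $Q_0$, we may assume $\omega>0$. Starting from $S=\emptyset$, add a node $v$ to $S$ whenever $\ell_v(P)<\omega/n$ for some $P\subseteq S$. If this process reached $[n]$, it would produce a DAG of cost less than $\omega$. So it stops with $C=[n]\setminus S$ nonempty, and \eqref{eq:local} gives $\ell\ge(\omega/n)\sigma_C$ on $Q_0$.
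\end{proof}

For the next result we recall the game of Dymond and Tompa \cite{DT}. The Challenger pebbles and challenges a node of a DAG. In each round the Pebbler pebbles further nodes, and the Challenger either keeps the challenge or moves it to one of them. The Pebbler wins when all parents of the challenged node are pebbled. They prove that, on $n$-node DAGs of bounded in-degree, the Pebbler can win by placing $O(n/\log n)$ pebbles in total.

\begin{theorem}\label{thm:upper}
Fix $k$. The polytope $\cim_{n,k}$ has relaxations contained in $Q_0$
\begin{enumerate}
\item of size $n^{k+1}+n(2n+1)^{(k+1)t}$ and strength at least $2^{1-\lceil n/t\rceil}$, for every integer $t\ge1$;
\item of size $2^{O(n\log\log n/\log n)}$ and strength $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $d$ and $\eps$, add the following condition to the description of $Q_0$. For each $u\in[n]$, the function
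\[
y\longmapsto\sum_{v,P}\eta_{v,P}\,y_v\prod_{p\in P}(1-y_p)-\eps y_u
\]
on $\{0,1\}^n$ must be a nonnegative combination of conjunctions of width at most $d$. The coefficients are new variables, so we have added linear equations and $n\sum_{i\le d}2^i\binom ni$ inequalities. Evaluating at the indicator vector of $C$, with $u\in C$, shows that $\sigma_C\ge\eps$ on the resulting polyhedron.

For $\cg\in\mathfrak G_{n,k}$ put $\src_v(y)=y_v\prod_{p\in\pa(v)}(1-y_p)$. The polyhedron contains $\bc_\cg$ provided that $\sum_v\src_v-\eps y_u$ is, for every $u$, a sum of nonnegative functions of at most $d$ variables each.

\textbf{Part (1):} Let $d=(k+1)t$. Cut a topological order of $\cg$ into $L=\lceil n/t\rceil$ intervals $B_1,\dots,B_L$ of at most $t$ nodes. Let $P_j$ be the set of parents of nodes of $B_j$. Write $Y(S)=\max_{v\in S}y_v$, with $Y(\emptyset)=0$. Each of the valid inequalities
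\[
Y(B_j)\le\sum_{v\in B_j}\src_v+\sum_{i<j}Y(P_j\cap B_i),\qquad Y(P_j\cap B_i)\le Y(B_i)
\]
involves at most $d$ variables. Adding them, $T_j=\sum_{i\le j}Y(B_i)$ satisfies $T_j\le2T_{j-1}+\sum_{v\in B_j}\src_v$. We combine these with $\src_v\ge0$, $Y(B_i)\ge0$, and $y_u\le Y(B_j)$ for $u\in B_j$. This derives $y_u\le T_L\le2^{L-1}\sum_v\src_v$ as a nonnegative combination of inequalities in at most $d$ variables.

\textbf{Part (2):} Consider the decision tree that first queries $y_u$ and stops if $y_u=0$. Otherwise it plays the Pebbler's strategy, starting from a challenge at $u$, and queries every pebbled node. The Challenger keeps the challenge on the topologically first queried node of value $1$. When the game ends, all parents of the challenged node $v$ have been queried and have value $0$, so $\src_v=1$. Let $f$ run over the conjunctions describing the leaves, and let $v(f)$ be the node found. Then
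\[
\sum_v\src_v-y_u=\sum_f\ \sum_{v\ne v(f)}f\,\src_v ,
\]
where no $v$ is omitted for the leaf $f=1-y_u$. So we may take $\eps=1$ and $d=O(n/\log n)$. The size bound follows from $\sum_{i\le d}2^i\binom ni\le(2en/d)^d$.
\end{proof}

The case $t=1$ is essentially the usual simulation of resolution by Sherali--Adams proofs; see \cite{GHJ}. Our main theorem shows that its exponential loss is nearly unavoidable.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for all $k\ge2$ and $s\ge n\ge4$, every relaxation $Q$ of $\cim_{n,k}$ of size $s$ satisfies
\[
\eps(Q)\le n\,2^{-\lfloor n/(\log s)^c\rfloor}.
\]
For all sufficiently large $n$ one may take $c=110$.
\end{theorem}

Together with Example~\ref{ex:data}, Proposition~\ref{prop:gap} and Theorem~\ref{thm:upper}, this gives the following.

\begin{corollary}
Fix $k\ge2$ and let $n^{k+3}\le s\le2^{n^{o(1)}}$. The infimum of the gaps of the relaxations of $\cim_{n,k}$ of size $s$ is $2^{n^{1-o(1)}}$. If $s$ is polynomial and $n$ is large, it lies between $2^{n/(\log n)^{O(1)}}$ and $n2^n$. The lower bounds hold already for negative log-likelihoods of binary data sets with two observations.
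\end{corollary}

\section{A Signed Measure for a Layered DAG}\label{sec:measure}

\noindent We now describe a DAG in which the sources of an induced subgraph are hard to locate.

\begin{definition}
The DAG $\ch(w,L)$ has nodes $(h,u,i)\in[L]\times[w]\times[w]$. The parents of $(h,u,i)$ are $(h,u,i+1)$ if $i<w$, and $(h+1,i,1)$ if $h<L$. The nodes with a given $h$ form a \emph{layer}, and those with a given $(h,u)$ form a \emph{cell}. We picture layer $1$ at the top, and call $(1,1,1)$ the \emph{root}. For an assignment $z$ of bits to the nodes, the \emph{faults} are the conjunctions
\[
1-z_\rt\qquad\text{and}\qquad \src_v(z)=z_v\prod_{p\in\pa(v)}(1-z_p)\quad\text{for all nodes }v.
\]
A conjunction is \emph{faulty} if it contains all literals of some fault. A partial assignment is \emph{live} if it has an extension $z$ with $z_\rt=1$ and $\src_v(z)=0$ for all $v$ outside layer $L$. Otherwise it is \emph{dead}.
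\end{definition}

\begin{lemma}\label{lem:dead}
If $\zeta$ is a dead assignment to $d<w$ nodes, then $f_\zeta$ is a sum of faulty conjunctions of width at most $3d+1$.
\end{lemma}

\begin{proof}
Let $Z$ be the smallest set that contains the zeros of $\zeta$, and contains every node outside layer $L$ whose parents all lie in $Z$. A member of $Z$ that is not a zero of $\zeta$ thus lies outside layer $L$ and has all its parents in $Z$. Some $v_0\in Z$ is the root or a one of $\zeta$, since otherwise the indicator of the complement of $Z$ would show that $\zeta$ is live.

Call a cell $(h,u)$ \emph{blocked} if $(h,u,1)\in Z$. Every blocked cell contains a zero of $\zeta$. To see this, take a counterexample with $h$ largest. Then $h<L$ and the whole cell lies in $Z$. So all $w$ cells of layer $h+1$ are blocked and contain zeros, contradicting $d<w$. In particular, at most $d$ cells are blocked.

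Given an extension $z$ of $\zeta$, query $z_{v_0}$. If it is $0$, then $v_0$ is the root and we have found a fault. Otherwise, starting at $v_0$, query the parents of the current node and move to one of value $1$, until there is none. The last node $v$ has $\src_v(z)=1$. Every visited node $(h,u,i)$ lies in $Z$ and is not a zero of $\zeta$, so the cell $(h+1,i)$ is blocked. The pairs $(h,i)$ increase lexicographically along the walk. Hence we visit at most $d$ nodes and make at most $2d+1$ queries. The leaves of this decision tree give the required sum.
\end{proof}

Every assignment satisfies a fault. Nevertheless, there is a signed measure that is nonnegative on short conjunctions and gives the faults exponentially small mass.

\begin{proposition}\label{prop:measure}
Let $D\ge12$ and $w=2D^2$, and let $W$ be the node set of $\ch(w,D(D+2))$. There are a signed measure $\psi$ and a probability measure $\pi$ on $\{0,1\}^W$ such that, with $\phi=\psi+2^{-D}\pi$,
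\begin{enumerate}[label=(\roman*)]
\item $\phi(1)=1$, and $\phi(f)\ge0$ for every conjunction $f$ of width at most $D$;
\item $\psi(f)=0$ for every faulty conjunction $f$ of width at most $D$;
\item $\psi(\chi_S)=0$ whenever $|S|>D$.
\end{enumerate}
\end{proposition}

The idea is to run $t$ random disjoint paths through the layers. A given cell of the last layer is then the end of a path with probability $t/w$, and we remove these ends by extrapolating to $t=0$.

\begin{proof}
Conditions (i) and (ii) involve $\psi(\chi_S)$ only for $|S|\le D$. We may therefore enforce (iii) at the end by setting the other values to zero.

\textbf{Construction:} We use assignments in which each cell $(h,u)$ is in one of $w+1$ \emph{states}. It is either \emph{inactive}, with all bits zero, or \emph{active and pointing to} a cell $(h+1,i)$, which means that $z_{(h,u,i')}=1$ exactly for $i'\le i$. Cells of the last layer point into an imaginary extra layer. For such an assignment, $\src_v=1$ only if the cell of $v$ is active and points to an inactive or imaginary cell.

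Order the cells of each layer, including the imaginary one, independently and uniformly at random, except that the cell of the root comes first in layer $1$. Divide the real layers into $D$ \emph{stages}, each consisting of a head layer followed by $D+1$ body layers. The $i$th \emph{track} of a stage consists of the $i$th cells of its body layers. A stage with parameter $t\in[w]$ is filled as follows.
\begin{itemize}
\item The first cell of the head layer is active and points to the top cell of track $1$.
\item The cells of tracks $1,\dots,t$ are active and point to the next cell of their track. Those in the last body layer point to the first cell of the next layer.
\item All other cells are inactive.
\end{itemize}
Let $\pi_{j,t}$ be the distribution in which stages $1,\dots,j-1$ have parameter $D+2$, stage $j$ has parameter $t$, and later stages are inactive. Put $\pi_j=\pi_{j,D+2}$ and
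\[
\psi_j=\sum_{t=1}^{D+1}(-1)^{t-1}\binom{D+1}{t}\pi_{j,t},\qquad
\psi=\sum_{j=1}^D2^{-j}\psi_j,\qquad \pi=\pi_D .
\]
Each $\psi_j$ has total mass $1$, so $\phi(1)=1$.

\textbf{Three estimates:} Let $E$ be an event that prescribes the states of at most $D$ cells. On the assignments we use, every conjunction of width at most $D$ is a disjoint union of such events. We claim the following.
\begin{enumerate}[label=(E\arabic*)]
\item $\psi_j(E)\ge-\frac14\pi_j(E)$.
\item If $E$ prescribes no active cell in stage $j$, then $\psi_j(E)\ge\pi_{j,1}(E)$.
\item If $E$ prescribes an active cell in the last layer of stage $j$, then $\psi_j(E)=0$.
\end{enumerate}

Condition on the orderings outside the body of stage $j$, on track $1$ of that stage, and on the unordered set of its other tracks. A uniformly random set of $t-1$ of these other tracks is active. The event $E$ is now either impossible, or asks that $a$ specified tracks among them be active and $a'$ be inactive. Here $a+a'$ is at most the number of cells of $E$, and this description does not depend on $t$. In the second case the conditional probability is
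\[
p(t)=\frac{(t-1)_a\,(w-t)_{a'}}{(w-1)_{a+a'}},
\]
where $(\cdot)_a$ is the falling factorial. Hence $\pi_{j,t}(E)$ is a polynomial in $t\in[w]$ whose degree is at most the number of cells of $E$. Its $(D+1)$st difference vanishes, so $\psi_j(E)$ is its value at $t=0$.

If $a=0$, then $p(0)\ge1=p(1)$, which proves (E2). If $a\ge1$, then $w-2D-1\ge D(D+2)$ gives
\[
\frac{|p(0)|}{p(D+2)}=\binom{D+1}{a}^{-1}\prod_{i=0}^{a'-1}\frac{w-i}{w-D-2-i}\le\frac{(1+1/D)^D}{D+1}\le\frac14 .
\]
The two cases together prove (E1).

For (E3), choose a body layer $h$ of stage $j$ that contains no cell of $E$. It is not the last one. Write $E=E'\cap E''$, where $E'$ concerns the cells above layer $h$ and $E''$ those below it. The first event depends on the orderings of layers up to $h$, and the second on those of later layers. Thus $\pi_{j,t}(E)=\pi_{j,t}(E')\pi_{j,t}(E'')$. Both sides have degree at most $D<w$, so this is an identity of polynomials. Now condition on the orderings below stage $j$ and on the unordered set of all $w$ tracks, restricted to the layers below $h$. A uniformly random set of $t$ of them is active. So $\pi_{j,t}(E'')$ is an average of zeros and of terms $(t)_a(w-t)_{a'}/(w)_{a+a'}$ with $a\ge1$. It vanishes at $t=0$, which proves (E3).

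\textbf{Nonnegativity:} Let $j$ be the last stage in which $E$ prescribes an active cell, with $j=0$ if there is none. Then $\psi_i(E)=0$ for $i<j$, and $\psi_i(E)\ge0$ for $i>j$ by (E2). To show $\phi(E)\ge0$, we may assume that $j\ge1$ and $\psi_j(E)<0$. If $j=D$, then $\psi_D(E)+\pi(E)\ge0$ by (E1).

Suppose $j<D$. By (E3), $E$ prescribes no active cell in the last layer of stage $j$. So the part of $E$ in stages $1,\dots,j$ depends only on the orderings of those stages. The rest of $E$ asks that at most $D$ cells be inactive. Under $\pi_{j+1,1}$, activity in stage $j+1$ depends only on the orderings of that stage, and each of its cells is active with probability $1/w$. Therefore
\[
\psi_{j+1}(E)\ge\pi_{j+1,1}(E)\ge(1-D/w)\,\pi_j(E)\ge\tfrac12\pi_j(E).
\]
With (E1), this gives $2^{-j}\psi_j(E)+2^{-j-1}\psi_{j+1}(E)\ge0$, and (i) follows.

\textbf{Faults:} Under $\pi_{j,t}$, the only faults that can occur are the $\src_v$ with $v$ in the last layer of stage $j$. A conjunction containing such a fault forces the cell of $v$ to be active, so $\psi_j$ vanishes on it by (E3). A conjunction containing any other fault has probability zero for every $t$. This proves (ii).
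\end{proof}

\section{From Signed Measures to Matrices}\label{sec:matrices}

\noindent Fix an even $D\ge12$, and let $W,\psi,\pi,\phi$ be as in Proposition~\ref{prop:measure}. Put
\[
m=|W|=4D^5(D+2),\qquad b=m^8 .
\]
For a set $V$ let $X_V=[b]^V$ and $Y_V=\{0,1\}^{V\times[b]}$. A pair $(x,y)\in X_V\times Y_V$ determines the assignment $z(x,y)=(y_{v,x_v})_{v\in V}$, which is uniform when $x$ is fixed and $y$ is uniform.

In this section matrices are indexed by $X_W\times Y_W$. For a signed measure $\nu$ on $\{0,1\}^W$, let $\tilde\nu(z)=2^m\nu(z)=\sum_S\nu(\chi_S)\chi_S(z)$, and define
\[
\nu[M]=\E_{x,y}\bigl[M(x,y)\,\tilde\nu(z(x,y))\bigr]=\sum_z\nu(z)\,\E\bigl[M(x,y)\mid z(x,y)=z\bigr].
\]
Proposition~\ref{prop:measure} gives $|\phi(\chi_S)|\le1$ for all $S$, by (i) if $|S|\le D$ and by (iii) otherwise. Hence $|\psi(\chi_S)|\le2$. Since at most $m^D$ sets have size at most $D$, we obtain
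\begin{equation}\label{eq:norms}
|\tilde\phi|\le2^m,\qquad|\tilde\psi|\le2m^D,\qquad\sum_z|\phi(z)|\le3m^D .
\end{equation}

We first show, by the method of \cite{GLMWZ,KMR}, that $\phi$ is almost nonnegative on rectangles.

\begin{lemma}\label{lem:rectangle}
\leavevmode
\begin{enumerate}
\item Let $A\subseteq X_W$ be spread with core $(K,\alpha)$, where $|K|\le D/2$. Let $B\subseteq Y_W$ have density at least $2^{-3m}$, and suppose that $z(x,y)_K=\zeta$ on $A\times B$. Then
\[
\phi[\one_{A\times B}]\ge\mu(A)\mu(B)\bigl(2^{|K|-1}\phi(f_\zeta)-2^{-D}\bigr).
\]
\item Every nonnegative matrix $F$ of rank at most one satisfies $\phi[F]\ge-3\cdot2^{-D}\max F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $S\subseteq W\setminus K$, let $\beta_S$ be the mean of $\chi_S(z(x,y))$ on $A\times B$. Expanding the distribution of $z(x,y)$ on $A\times B$ in characters gives
\begin{equation}\label{eq:expand}
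\phi[\one_{A\times B}]=\mu(A)\mu(B)\,2^{|K|}\sum_{S\subseteq W\setminus K}\beta_S\,\phi(f_\zeta\chi_S).
\end{equation}
Let $|S|=i\ge1$. The function $p(y)=\E_{x\in A}\chi_S(z(x,y))$ has degree $i$, and its Fourier coefficients are the probabilities of the values of $x_S$. So $\|p\|_2^2\le b^{-i/2}$. H\"older's inequality and hypercontractivity give
\[
|\beta_S|\le\mu(B)^{-1/(3m)}\|p\|_{3m}\le2(3m)^{i/2}m^{-2i}.
\]
Therefore $\sum_{|S|=i}|\beta_S|\le2(3/m)^{i/2}\le16^{-i}$.

If $|S|\le D/2$, then $|\phi(f_\zeta\chi_S)|\le\phi(f_\zeta)$ by Proposition~\ref{prop:measure}(i). For every $S$ we have $|\phi(f_\zeta\chi_S)|\le1$, because $f_\zeta\chi_S$ is an average of signed characters. The sum in \eqref{eq:expand} is thus at least $\frac12\phi(f_\zeta)-16^{-D/2}$, and (1) follows from $2^{|K|}\le2^{D/2}$.

(2) If $F\ne0$, taking level sets of its two factors writes $F/\max F$ as an average of indicators of rectangles. So let $F=\one_{A\times B}$, with $A$ and $B$ arbitrary. Apply Lemma~\ref{lem:decompose} to $A$ with $\delta=b^{-D/4}=m^{-2D}$. Since $x$ is independent of $z(x,y)$, the remainder contributes at least $-3m^D\delta\ge-2^{-D}$, by \eqref{eq:norms}.

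Each spread part $A'$ has a core $(K,\alpha)$ with $|K|\le D/2$. Split $B$ into at most $2^m$ sets according to $(y_{v,\alpha_v})_{v\in K}$. By \eqref{eq:norms}, those of density less than $2^{-3m}$ contribute at least $-2^{-m}\mu(A')$ in total. By (1), the others contribute at least $-2^{-D}\mu(A')$ in total. Summing over $A'$ proves (2).
\end{proof}

Next we show that $\psi$ almost annihilates low-rank combinations of faults. It is essential that the error depends only on the entries of the sum. In our application the summands may be exponentially larger.

\begin{lemma}\label{lem:rank}
Let $M(x,y)=\sum_{j=1}^rF_j(x,y)\,g_j(z(x,y))$, where each $F_j$ is a real matrix of rank at most one and each $g_j$ is a sum of faulty conjunctions of width at most $D/2$. Then
\[
|\psi[M]|\le\sqrt r\,2^{-D}\max|M| .
\]
\end{lemma}

\begin{proof}
For $|S|\le D/2$, the function $g_j\chi_S$ is a linear combination of faulty conjunctions of width at most $D$, so $\psi(g_j\chi_S)=0$. Hence $g_j\tilde\psi\chi_W$ is a linear combination of the characters $\chi_{W\setminus S}$ with $|S|>D/2$. The matrix $\chi_{W\setminus S}(z(x,y))$ has at most $b^{m-|S|}$ distinct rows. Entrywise multiplication by $F_j$ does not increase rank, so the matrix
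\[
Z(x,y)=M(x,y)\,(\tilde\psi\chi_W)(z(x,y))
\]
satisfies
\[
\rank Z\le r\sum_{i>D/2}m^ib^{m-i}\le r\,|X_W|\,m^{-7D/2}.
\]
The rows of the matrix $U(x,y)=\chi_W(z(x,y))$ are distinct characters of $Y_W$, so $U$ has operator norm $|Y_W|^{1/2}$. The trace norm of $Z$ is at most $\sqrt{\rank Z}$ times its Frobenius norm. Using \eqref{eq:norms}, we conclude that
\[
|\psi[M]|=\frac{|\langle Z,U\rangle|}{|X_W||Y_W|}\le\sqrt{\frac{\rank Z}{|X_W|}}\,\max|Z|\le2\sqrt r\,m^{-3D/4}\max|M|\le\sqrt r\,2^{-D}\max|M|.\qedhere
\]
\end{proof}

\section{The Lower Bound for Arbitrary Relaxations}\label{sec:lower}

\noindent We now prove Theorem~\ref{thm:main}. A relaxation gives a decomposition of the source-counting matrix into the constant $\eps(Q)$ and few nonnegative matrices of rank one. We refine these into pieces, and show that pieces twice as large appear each time we move a bounded distance, depending only on $s$, down a layered DAG.

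Let $n$ be larger than a suitable absolute constant, let $Q$ be a relaxation of size $s\ge n$, and write $\eps=\eps(Q)$. Put
\[
\kappa=\lceil5\log s\rceil,\qquad\Delta=2^{\kappa^2},\qquad D=8\kappa^2,\qquad q=\Bigl\lfloor\frac{n-1}{2(\kappa+1)m^9}\Bigr\rfloor,
\]
with $w,m,b$ determined by $D$ as before. Note that $2^{-D}=\Delta^{-8}$. Our goal is $\eps\le n2^{-q}$, so we may assume $q\ge1$ and $\eps\ge2^{-n}$. A cube of dimension at most $n$ has at most
\begin{equation}\label{eq:subcubes}
(2n+1)^\kappa\le\Delta^{1/4}
\end{equation}
subcubes of codimension at most $\kappa$.

Let $\ch=\ch(w,L)$ consist of $q(\kappa+1)$ consecutive \emph{blocks} of $1+D(D+2)$ layers each, and let $V$ be its node set. A block has at most $2m$ nodes, so $|V|b\le n-1$. We regard $V\times[b]$ as a subset of $[n]$ and fix a further node $o$. Write $X=X_V$ and $Y=Y_V$.

\subsection{Decomposition into Pieces}
For $x\in X$, define $\cg_x\in\mathfrak G_{n,2}$ as follows. The nodes $(v,x_v)$ form a copy of $\ch$. The only parent of $o$ is the root of this copy, and the only parent of each remaining node is $o$. For $y\in Y$ let $C_y=\{o\}\cup\{(v,i):y_{v,i}=1\}$. By \eqref{eq:sources},
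\begin{equation}\label{eq:N}
N(x,y):=\sigma_{C_y}(\bc_{\cg_x})=(1-z_\rt)+\sum_{v\in V}\src_v(z)\le n,\qquad\text{where }z=z(x,y).
\end{equation}

Consider the polyhedron that projects to $Q$. By Farkas' lemma, on this polyhedron $\sigma_{C_y}-\eps$ is a nonnegative constant plus a nonnegative combination of the $s$ slacks. We evaluate at a preimage of each $\bc_{\cg_x}$, as in \cite{Yannakakis}. This writes $N-\eps$ as a sum of $s+1$ nonnegative matrices of rank at most one.

Each of these has the form $n\,a(x)a'(y)$ with $a$ and $a'$ taking values in $[0,1]$. Split the rows and the columns according to which of the intervals $[0,2^{-2n}]$ and $(2^{-i},2^{1-i}]$, $1\le i\le2n$, contains $a(x)$ or $a'(y)$. We obtain
\[
N=\eps+\sum_rF_r
\]
with at most $(s+1)(2n+1)^2\le2^{\kappa-1}$ terms. Each $F_r$ is nonnegative, has rank at most one, and vanishes outside a rectangle $A_r\times B_r$. Moreover,
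\begin{equation}\label{eq:flat}
F_r\le\eps\text{ everywhere,}\quad\text{or}\quad\max F_r\le4\min_{A_r\times B_r}F_r .
\end{equation}

We now delete some rows and columns. Call a spread subset of $X$ \emph{large} if its density is at least $2^{-2\kappa}$. Its core then has at most $\kappa$ coordinates.

\begin{lemma}\label{lem:clean}
There are sets $X^*\subseteq X$ and $Y^*\subseteq Y$, each of density at least $1/2$, such that for every $r$:
\begin{enumerate}
\item each point of $A_r\cap X^*$ lies in a large spread subset of $A_r\cap X^*$;
\item the intersection of $B_r\cap Y^*$ with any subcube of codimension at most $\kappa$ is empty or has density at least $1/\Delta$ in $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $X^*=X$. While some point violates (1) for some $r$, delete it and charge it to $r$. Suppose the points charged to $r$ had density at least $2^{-\kappa}$. By Lemma~\ref{lem:decompose} they would contain a large spread set. The first point of this set to be deleted did not violate (1) at that time, a contradiction. So the total density deleted is at most $2^{\kappa-1}2^{-\kappa}$.

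Similarly, start with $Y^*=Y$ and repeatedly delete an intersection that violates (2). Each pair of an index $r$ and a subcube is used at most once. By \eqref{eq:subcubes}, the total density deleted is at most $2^{\kappa-1}\Delta^{-3/4}\le1/2$.
\end{proof}

A \emph{piece} is a tuple $P=(r,I,\alpha,\zeta)$, where $(I,\alpha)$ is the core of some large spread subset of $A_r\cap X^*$, and $\zeta\in\{0,1\}^I$. Fix one such subset $A_P$, and put
\[
B_P=\{y\in B_r\cap Y^*:y_{v,\alpha_v}=\zeta_v\text{ for all }v\in I\}.
\]
For $x\in A_r\cap X^*$, let $d_r(x)$ be the number of these cores $(I,\alpha)$ with $x_I=\alpha$. By Lemma~\ref{lem:clean} and \eqref{eq:subcubes}, $1\le d_r(x)\le\Delta$. On $X^*\times Y^*$ define
\[
F_P(x,y)=\begin{cases}F_r(x,y)/d_r(x)&\text{if }x\in A_r,\ x_I=\alpha\text{ and }y\in B_P,\\0&\text{otherwise.}\end{cases}
\]
We add one \emph{constant piece}, with $I=\emptyset$, $A_P=X^*$, $B_P=Y^*$ and $F_P=\eps$. Here $X^*$ is spread with empty core, since $2b^{-|S|}\le b^{-|S|/2}$ for $S\ne\emptyset$.

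There are at most $\Delta^{1/2}$ pieces, and $N=\sum_PF_P$ on $X^*\times Y^*$. Each $F_P$ is nonnegative, has rank at most one, and vanishes unless $z(x,y)$ extends $\zeta$. Call $P$ live or dead according as $\zeta$ is live or dead in $\ch$. The constant piece is live, as the all-ones assignment shows. On $X^*\times Y^*$ we consider the matrix
\begin{equation}\label{eq:M}
M=\sum_{P\text{ live}}F_P=N-\sum_{P\text{ dead}}F_P\cdot f_\zeta(z(x,y)).
\end{equation}
We will apply Lemma~\ref{lem:rectangle} to the first expression and Lemma~\ref{lem:rank} to the second.

\subsection{Growth of the Live Pieces}

\begin{proposition}\label{prop:grow}
For each $0\le j\le q$ there is a live piece $P$ such that $B_P\ne\emptyset$, all ones of its assignment $\zeta$ lie in the first $j(\kappa+1)$ blocks, and $F_P\ge2^j\eps$ on $A_P\times B_P$.
\end{proposition}

\begin{proof}
For $j=0$ take the constant piece. Suppose that $P$, with core $(I,\alpha)$ and assignment $\zeta$, works for some $j<q$, and put $\theta=2^j\eps$. By Lemma~\ref{lem:clean}, $\mu(B_P)\ge1/\Delta$.

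\textbf{Choosing a block:} One of the next $\kappa+1$ blocks is disjoint from $I$. Fix it, and let $W$ consist of all its layers except the top one. We identify the subgraph on $W$ with $\ch(w,D(D+2))$. Define an assignment $z'$ on $V\setminus W$ as follows.
\begin{itemize}
\item Above the block, use an extension which shows that $\zeta$ is live.
\item In the top layer $h$ of the block, put $z'_{(h,u,i)}=1$ exactly when $i=1$.
\item Below the block, put $z'=0$.
\end{itemize}
Then $z'$ extends $\zeta$. We substitute $z'$ into the faults of $\ch$. The fault $1-z_\rt$ vanishes. The faults at nodes above the block vanish, since all their parents inside the block have value $1$. The fault at $(h,u,1)$ becomes $1-z_{(h+1,1,1)}$, the root fault of $W$. The other faults in layer $h$, and those below the block, vanish. The faults at nodes of $W$ become the corresponding faults of $W$. In summary:
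\begin{equation}\label{eq:restrict}
\text{substituting $z'$ turns a faulty conjunction into zero or a faulty conjunction on $W$.}
\end{equation}

\textbf{Freezing the other coordinates:} For every value of $x_{V\setminus W}$, apply Lemma~\ref{lem:decompose} with $\delta=2^{-2\kappa-1}$ to the corresponding fiber of $A_P$, a subset of $X_W$. Let $\tilde A\subseteq A_P$ be the union of all the spread parts. The remainders have total density less than $\delta$, so $|\tilde A|\ge|A_P|/2$. Each part has density at least $2^{-4\kappa-2}$ in $X_W$. For $x\in\tilde A$, let $K(x)\subseteq W$ be the set of core coordinates of its part. Since $b\ge2^6$, we have $|K(x)|\le\kappa$.

For every $K\subseteq W$ choose $\zeta^K\in\{0,1\}^K$ with $\phi(f_{\zeta^K})\ge2^{-|K|}$. This is possible because $\phi(1)=1$. Say that $y\in Y$ \emph{fits} $x\in\tilde A$ if $z(x,y)$ agrees with $z'$ on $V\setminus(W\cup I)$ and with $\zeta^{K(x)}$ on $K(x)$. This is a conjunction in $y$, all of whose variables have the form $y_{v,x_v}$ with $v\notin I$. As $A_P$ is spread, for uniform $x\in\tilde A$ it involves a given nonempty set $S$ of variables with probability at most
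\[
2b^{-|S|/2}\le(m^4/2)^{-|S|}.
\]
Since $\log n\le\kappa$ and $m\ge\kappa^{12}$, Lemma~\ref{lem:spread} applies with $\lambda=\kappa^2+2$. So the columns that fit no $x\in\tilde A$ have density at most $1/(4\Delta)$.

Likewise, fixing the coordinates of $y$ outside $W\times[b]$ cuts $B_P$ into fibers, which are subsets of $Y_W$. Call $y\in B_P$ \emph{thin} if some subcube of $Y_W$ of codimension at most $\kappa$ through $y$ meets the fiber of $y$ in a set of density less than $\Delta^{-2}$ in $Y_W$. By \eqref{eq:subcubes}, the thin columns have density at most $\Delta^{-7/4}\le1/(4\Delta)$.

Hence some $y^0\in B_P$ is not thin and fits some $x^0\in\tilde A$. Freeze all coordinates outside $W$ and $W\times[b]$ at their values in $x^0$ and $y^0$. Outside $W$, the assignment $z(x,y)$ now equals $z'$; on $I$ this holds because $(x^0,y^0)\in A_P\times B_P$. Let $A\subseteq X_W$ be the spread part containing $x^0$, and put $K=K(x^0)$. Let $B\subseteq Y_W$ consist of the points of the fiber of $y^0$ that agree with $y^0$ at $(v,x^0_v)$ for all $v\in K$. Then $\mu(B)\ge\Delta^{-2}\ge2^{-3m}$, and $z(x,y)_K=\zeta^K$ on $A\times B$. Lemma~\ref{lem:rectangle}(1) gives
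\begin{equation}\label{eq:mass}
\phi[\one_{A\times B}]\ge2^{-4\kappa-2}\Delta^{-2}\bigl(\tfrac12-2^{-D}\bigr)\ge\Delta^{-3}.
\end{equation}

\textbf{Finding a larger entry:} With the frozen coordinates restored, $A\times B$ lies in $A_P\times B_P\subseteq X^*\times Y^*$. Let $M_0$ be the matrix on $X_W\times Y_W$ that equals $M$ on $A\times B$ and is zero elsewhere.

On $A\times B$ write $F_P=a(x)a'(y)$ with $a,a'\ge0$, and let $a_0=\min_Aa$. Then
\[
F_P-\theta=(a(x)-a_0)\,a'(y)+(a_0a'(y)-\theta)
\]
is a sum of two nonnegative matrices of rank at most one. By the first expression in \eqref{eq:M}, $M_0-\theta\one_{A\times B}$ is a sum of at most $\Delta$ such matrices, each bounded by $\max M_0$. So \eqref{eq:mass} and Lemma~\ref{lem:rectangle}(2) give
\[
\phi[M_0]\ge\theta\Delta^{-3}-3\Delta^{-7}\max M_0 .
\]

Now use the second expression in \eqref{eq:M}. By \eqref{eq:N}, $N$ is a sum of faults. By Lemma~\ref{lem:dead}, the conjunction of each dead piece is a sum of faulty conjunctions of width at most $3\kappa+1\le D/2$. Multiplication by $\one_{A\times B}$ does not increase rank. So \eqref{eq:restrict} shows that $M_0$ has the form required by Lemma~\ref{lem:rank}, with at most $\Delta$ summands. Therefore
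\[
\phi[M_0]=\psi[M_0]+2^{-D}\pi[M_0]\le(\sqrt\Delta+1)\Delta^{-8}\max M_0\le\Delta^{-7}\max M_0 .
\]
Comparing the two bounds, we get $\max M_0\ge\theta\Delta^4/4$.

\textbf{The next piece:} At an entry where this maximum is attained, some live piece $P'$ has $F_{P'}\ge\theta\Delta^3/4>\eps$. So $B_{P'}\ne\emptyset$, the piece $P'$ is not the constant one, and its term $F_r$ satisfies the second alternative of \eqref{eq:flat}. Since $1\le d_r\le\Delta$, it follows that
\[
F_{P'}\ge\theta\Delta^2/16\ge2\theta\qquad\text{on all of }A_{P'}\times B_{P'} .
\]
Finally, at that entry $z(x,y)$ extends the assignment of $P'$ and is zero below the chosen block. Thus all ones of this assignment lie in the first $(j+1)(\kappa+1)$ blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $n$, Proposition~\ref{prop:grow} with $j=q$ gives $2^q\eps\le\max N\le n$. Since $m=O(\kappa^{12})$, we have $2(\kappa+1)m^9=O((\log s)^{109})$, and hence $q\ge\lfloor n/(\log s)^{110}\rfloor$ once $n$ exceeds an absolute constant $n_0$. Choose $c\ge110$ with $2^c>n_0$. For $4\le n\le n_0$ the stated bound is $\eps(Q)\le n$, which is trivial.
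\end{proof}

\section{Outlook}

\noindent The facets found in \cite{CHP} differ greatly in their cost to a linear program. The path inequalities, although more numerous, all follow from a system of size $O(n^3)$. The clique inequalities can be compressed to subexponential size, but a system of polynomial size retains only a $2^{-n^{1-o(1)}}$ fraction of their strength. Our bound concerns relaxations chosen before the data are seen. It does not apply to cutting-plane methods, which select inequalities for the objective at hand.

The exponent $c$ is large and we have not optimized it. We do not know whether the best gap in polynomial size is $2^{\Theta(n)}$, or whether the size in Theorem~\ref{thm:upper}(2) is optimal. It would also be interesting to know how well small relaxations can approximate the outer inequalities of \cite{CHP}. Finally, our proof does not cover semidefinite relaxations. That case is related to the question, raised in \cite{GHJ}, of whether low-degree sums of squares need large coefficients to simulate resolution.

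\end{document}
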